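\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem*{mainthm}{Main Theorem}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\B}{\mathcal{B}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sm}{\setminus}
\DeclareMathOperator{\odd}{odd}
\DeclareMathOperator{\dist}{dist}

\title[Asymptotically perfect lottery designs]{Asymptotically perfect lottery designs and covering codes}
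\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix integers $R,K\geq 0$. Suppose that $t+R$ balls are drawn from $n$, that a ticket carries $t+K$ numbers, and that one ticket matches at least $t$ balls with probability $\pi$. We prove that the least number of tickets which guarantees such a match is $(1+o(1))/\pi$ as $\min(t,n-t)\to\infty$. We also prove that, for every fixed radius, there are binary covering codes whose density tends to $1$ as their length tends to infinity.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a set of $n$ balls. A family $\B$ of $k$-subsets of $X$ is an \emph{$(n,k,p,t)$-lottery design} if every $p$-subset $D$ of $X$ meets some $B\in\B$ in at least $t$ elements. The members of $\B$ are tickets and $D$ is the draw, so whoever holds $\B$ is sure of a prize. Write $L(n,k,p,t)$ for the least size of such a family, and $\pi=\pi(n,k,p,t)$ for the probability that a fixed ticket wins on a uniformly random draw. The union bound gives
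\[L(n,k,p,t)\geq 1/\pi,\]
with equality only if no draw rewards two tickets. This paper asks how much more than $1/\pi$ one has to pay for certainty.

Cushing and Stewart \cite{CS} calculate $L(n,6,6,2)$ for $n\leq 70$. Their value $L(59,6,6,2)=27$ is nearly three times the corresponding $1/\pi$. For fixed $k,p,t$ the product $\pi L$ has a limit as $n\to\infty$, by a theorem of Sidorenko \cite{Sid}. The limit is $1$ when $p=t$, by R\"odl \cite{Rodl}, and $p/2$ when $t=2$, by Hanani, Ornstein and S\'os \cite{HOS}. De Caen's inequality \cite{dC} shows that it is never less than $p/t$. We prove that the surcharge disappears when the prize is given for a near miss.

\begin{mainthm}
Fix integers $R,K\geq 0$ and put $k=t+K$ and $p=t+R$. As $\min(t,n-t)\to\infty$,
\[L(n,k,p,t)=\frac{1+o(1)}{\pi}=(1+o(1))\,\frac{\binom nk}{\binom pR\binom{n-p}{K}}.\]
\end{mainthm}

No other relation between $n$ and $t$ is assumed. When $K=0$ a lottery design is a Tur\'an system, and the closest published result is due to Pikhurko \cite{Pik}. He showed that $\pi L$ is then bounded in terms of $R$; the constant has since been improved in \cite{GKPW}. Our main concern is the case in which $R$ and $K$ are both positive, which includes the usual rule $k=p$. Under that rule a lottery design is a constant weight covering code \cite{EWZ}. For $R=K=1$ it is a dominating set of the Johnson graph $J(n,k)$, whose domination number is studied in \cite{CDT,LO}.

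\begin{cor}
As $\min(k,n-k)\to\infty$, the domination number of $J(n,k)$ is $(1+o(1))\binom nk/(k(n-k))$.
\end{cor}

The proof of the main theorem passes through the binary cube, where it gives the following.

\begin{thm}\label{codes}
Fix $R\geq1$. The least size of a code in $\F_2^n$ with covering radius at most $R$ is $(1+o(1))2^n/\binom nR$ as $n\to\infty$.
\end{thm}

Whether this holds is a long-standing problem on covering codes; see \cite[Ch.~12]{CHLL}. Kabatyanskii and Panchenko \cite{KP} proved the case $R=1$, and for $R=2$ density tending to $1$ was known along special sequences of lengths. For general $R$, Krivelevich, Sudakov and Vu \cite{KSV} obtained density $O(R\log R)$. We are not aware of an earlier bound that is independent of $R$.

\subsection*{The construction}
The tickets are bought in many small random rounds, as in R\"odl's nibble \cite{Rodl}. The standard nibble does not apply, because a ticket wins on so many draws that after one round every other ticket overlaps those already bought. We get round this in two stages.

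The first stage concerns a one-sided problem, in which $s$-sets are to be covered by $(s-R)$-subsets. We attach vectors to the elements and buy sets in bundles, each having a common linear span. A given set then conflicts with only boundedly many of the chosen bundles, and with positive probability it conflicts with none. For the argument to be repeatable, this freedom from conflict must be nearly constant within each bundle of the next round. We arrange that by using a finer direct sum decomposition in every round. The outcome is Proposition \ref{rounding}, which turns suitable fractional covers into integral ones at almost no cost.

The second stage makes the cube one-sided. Seen from a word at distance $\eta n$, with $\eta$ small, almost every change of a coordinate leads further away. We scatter such reference words at random and give each word to one of them. A deconvolution supplies a fractional cover compatible with this allocation, and the first stage rounds it. Lottery designs are then cut out of the resulting spheres.

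Some auxiliary steps are borrowed. Flats of finite geometries are a classical source of covering designs \cite{GKP}. Reserving a small set of coordinates in order to finish an almost complete cover is the device of \cite{CEK,KSV,Pik}. Lemma \ref{sparse} is a variant of the blow-up construction in \cite{Sid}.

\begin{rmk}
By the bound $p/t$ above, the requirement $t\to\infty$ cannot be dropped when $R\geq1$. The thresholds in our proofs are iterated exponentials, so the results give no advice about a six-ball lottery.
\end{rmk}

\section{Definitions and notation}

We identify a word of $\F_2^X$ with its support, so that addition is the symmetric difference $\triangle$. The indicator of a statement is $\one[\,\cdot\,]$, and $\|\cdot\|$ is the $\ell^1$ norm. When discussing lotteries we keep $R$ and $K$ fixed, put $k=t+K$ and $p=t+R$, and write
\[\hat t=\min(t,n-t),\qquad Q=Q(n,t)=\binom pR\binom{n-p}K.\]
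As $\hat t\to\infty$ we have
\begin{equation}\label{odds}
\binom nk\pi=\sum_{i\geq0}\binom p{R-i}\binom{n-p}{K-i}=(1+o(1))Q.
\end{equation}
So only the upper bound in the main theorem needs proof. A ticket $B$ \emph{serves} a draw $D$ if $|B\cap D|=t$.

\begin{defin}
A \emph{$(c,\eps)$-scheme} for $(n,t)$ is a random family of tickets which contains each ticket with probability at most $c/Q$, and which serves each draw with probability at least $1-\eps$.
\end{defin}

Taking complements of all tickets and draws turns a scheme into a scheme, with $R$ and $K$ exchanged and $t$ replaced by $n-t-R-K$.

The next definitions describe the fractional covers that we can round. Suppose $R\geq1$ and that $X$ is partitioned into \emph{districts} $X_1,\dots,X_M$, each of size $N$.

\begin{defin}\label{states}
A \emph{state system of depth $m$} consists of functions $\sigma_i^a$ on the subsets of $X_i$, for $1\leq i\leq M$ and $0\leq a\leq 2m$, with the following property. If $S,S',Y\subseteq X_i$ satisfy $|Y|\leq R$ and $S\cap Y=S'\cap Y$, and $a<2m$, then
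\[\sigma_i^{a+1}(S)=\sigma_i^{a+1}(S')\quad\Longrightarrow\quad\sigma_i^a(S\triangle Y)=\sigma_i^a(S'\triangle Y).\]
For $S\subseteq X$ we put $\sigma^a(S)=(\sigma_i^a(S\cap X_i))_{i\leq M}$.
\end{defin}

Taking $Y=\emptyset$ shows that $\sigma^{a+1}$ determines $\sigma^a$. Let $P\subseteq X$ and $\alpha>0$. An element $x\in P\cap X_i$ is \emph{$\alpha$-tame} if $|P\cap X_i|\leq 2|P|/M$ and at least $\alpha N$ elements $y\in X_i\sm P$ satisfy $\sigma^{2m}(P\triangle\{x,y\})=\sigma^{2m}(P)$. A subset of $P$ is \emph{$\alpha$-tame} if it consists of $R$ such elements lying in distinct districts.

\section{Preliminaries}

We first reduce the main theorem to an approximate statement about lotteries in which $t$ and $n-t$ are comparable. We then prove the rounding result.

\subsection{Upper bounds}
A \emph{Tur\'an $(n,a+R,a)$-system} is a family of $a$-subsets of an $n$-set such that every $(a+R)$-subset contains a member. We use the following theorem of Pikhurko \cite{Pik}, which is trivial for $R=0$.

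\begin{thm}[Pikhurko]\label{pik}
For each $R\geq0$ there is a constant $C_R$ such that, for all $a\geq1$ and $n\geq a+R$, some Tur\'an $(n,a+R,a)$-system has at most $C_R\binom na/\binom{a+R}R$ members.
\end{thm}

\begin{lemma}\label{crude}
There is $C=C(R,K)$ such that a $(C,0)$-scheme exists whenever $\hat t$ is large.
\end{lemma}
\begin{proof}
Split $X$ into halves whose sizes differ by at most one, and do the following for both ways of naming them $X'$ and $X''$. For all feasible $a\geq t/3$ and $b\geq(n-t)/3$, take a Tur\'an $(|X'|,a+R,a)$-system $\EE_a$ on $X'$ and a Tur\'an $(|X''|,b+K,b)$-system $\EE_b'$ on $X''$. Choose them as in Theorem \ref{pik}, and apply independent random permutations. Buy $B$ if $B\cap X'$ lies in some $\EE_a$ and $X''\sm B$ lies in some $\EE'_b$. Each ticket is bought with probability $O(1/Q)$.

Given a draw $D$, name the halves so that $|D\cap X'|\geq p/2$. Then $|X''\sm D|\geq(n-p-1)/2$. Delete $R$ elements from $D\cap X'$ to reach a member of some $\EE_a$, and $K$ elements from $X''\sm D$ to reach a member of some $\EE'_b$. This describes a ticket that was bought and serves $D$.
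\end{proof}

\subsection{Reductions}

\begin{lemma}\label{finish}
Suppose that for every $\eps>0$ a $(1+\eps,\eps)$-scheme exists whenever $\hat t$ is large. Then $L(n,k,p,t)\leq(1+o(1))\binom nk/Q$ as $\hat t\to\infty$.
\end{lemma}
\begin{proof}
Fix a small $\zeta>0$, and write $X=X'\sqcup X''$ with $|X''|=\lfloor\zeta n\rfloor$. For each integer $s$ with $|s-\zeta t|\leq\zeta\hat t/2$, take a $(1+\eps,\eps)$-scheme $\mathcal A_s$ on $X'$ for draws of size $p-s$, and a $(C,0)$-scheme $\B_s$ on $X''$ for draws of size $s$. Take also a $(C,0)$-scheme $\B$ on $X$. All these are independent. Buy $B$ in each of the following cases:
\begin{enumerate}
\item $B\cap X'\in\mathcal A_s$, where $s=|B\cap X''|$;
\item $B\cap X''\in\B_s$, and $B\cap X'$ is a $(p-s)$-set not served by $\mathcal A_s$;
\item $B\in\B$, and $|B\cap X''|$ differs from $\zeta t$ by more than $\zeta\hat t/3$.
\end{enumerate}
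A draw $D$ is served under (1) or (2) if $s=|D\cap X''|$ is in the stated range, and under (3) otherwise.

For large $\hat t$, a ticket falls under (1) with probability at most $(1+\eps)(1-2\zeta)^{-R-K}/Q$, and under (2) with probability at most $\eps C(3/\zeta)^{R+K}/Q$. By Chebyshev's inequality, only a proportion $o(1)$ of all tickets meets the size condition in (3). Add up these contributions to the expected number of tickets, then let $\eps\to0$ and finally $\zeta\to0$.
\end{proof}

\begin{lemma}\label{sparse}
Suppose that for all $R,K\geq0$ and $\alpha,\eps>0$, a $(1+\eps,\eps)$-scheme exists whenever $n$ is large and $\alpha n\leq t\leq(1-\alpha)n$. Then the hypothesis of Lemma \ref{finish} holds.
\end{lemma}
\begin{proof}
It is enough to find a $(1+O(\eps),O(\eps))$-scheme for small $\eps$. By complementation we may assume $t\leq n/2$, and then by hypothesis that $t\leq\eps^3n/4$. Let $q$ be the power of $2$ with $\eps^2n/(2t)<q\leq\eps^2n/t$, so that $q>2/\eps$. Divide $X$ at random into $N=\lfloor n/q\rfloor$ boxes of size $q$, with fewer than $q$ elements left over, and label each box by $\F_q$. For large $t$ we have $\eps^2/2<t/N\leq2\eps^2$.

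For each integer $t'\in[(1-\eps)t,t]$, take a $(1+\eps,\eps)$-scheme $\mathcal A_{t'}$ for $(N,t')$ on the set of boxes. Give each box an independent uniform vector in $\F_q^K$. The \emph{checksum} of $S\subseteq X$ is the sum, over its boxed elements, of the label times the vector of the box. Let $\odd(S)$ be the set of boxes meeting $S$ in an odd number of elements. Buy $B$ if $\odd(B)$ lies in some $\mathcal A_{t'}$ and the checksum of $B$ equals a target chosen once, uniformly, from $\F_q^K$. This has probability at most $(1+\eps)q^{-K}/Q(N,t')\leq(1+O(\eps))/Q(n,t)$.

Fix a draw $D$. On average at most $2\eps^2t$ of its elements fail to be alone in a box. So with probability $1-O(\eps)$ we have $|\odd(D)|=t'+R$ with $t'$ in our range, and some member of $\mathcal A_{t'}$ arises from $\odd(D)$ by dropping $R$ boxes and adding $K$ boxes. The expected number of such members for which an added box meets $D$ is at most $(1+\eps)Kp/(N-p)=O(\eps)$. The vectors of the added boxes form a basis with probability at least $1-2/q$. Now delete an element of $D$ from each dropped box, and insert one element in each added box so as to attain the target. The resulting ticket was bought and serves $D$.
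\end{proof}

\subsection{Rounding}

\begin{prop}\label{rounding}
Given $R\geq1$ and $0<\eps<1$, there are $m$ and $\delta>0$ with the following property. For all $\Lambda\geq1$ and $0<\alpha<1$ there is $M_0$, and for each $M\geq M_0$ there is $s_0$, such that the statement below holds for all $s\geq s_0$ and all $N$.

Let $\sigma$ be a state system of depth $m$ on $M$ districts of size $N$. Let $f$ be a function from the $(s-R)$-subsets of $X$ to $[0,\Lambda]$ such that $f(T)$ depends only on $\sigma^0(T)$, and put $J=\binom sR$. Then there is a random family $\EE$ of $(s-R)$-sets such that:
\begin{enumerate}
\item[(a)] $\Pr[T\in\EE]\leq(1+\eps)f(T)/J$ for every $T$;
\item[(b)] an $s$-set $P$ contains a member of $\EE$ with probability at least $1-\eps$, provided that
\begin{equation}\label{served}
\frac1J\sum_{Y\subseteq P\ \alpha\text{-tame}}f(P\sm Y)\geq1-\delta.
\end{equation}
\end{enumerate}
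\end{prop}

We describe the construction and prove three lemmas about it before giving the proof. Throughout, $P$ denotes a set of size $s$, $T$ a set of size $s-R$, and $G,Y$ sets of size $R$; the same goes for decorated versions of these letters.

\subsubsection*{Constants}
Choose $m$ with $e^{-\eps m/2}\leq\eps/2$, and $\delta$ with $(m+4)\delta e^{\eps m}\leq1/2$. Put
\[\beta=\frac{\eps\delta\alpha^R}{24m\Lambda},\qquad M_0=\frac{24m\Lambda^2R^2e^{m/\beta}}{\eps\delta^2}.\]
Given $M$, choose integers $M_1,g_1,M_2,g_2,\dots,M_m,g_m,s_0$ in this order, each sufficiently large in terms of everything before it. Set
\[b_r=(MM_1\cdots M_r4^{g_r})^R,\qquad\beta_r=\frac{\beta}{b_rM^R},\qquad\Lambda_r=\Lambda\exp\Big(\sum_{i\leq r}1/\beta_i\Big).\]
In this subsection $o(1)$ refers to $s\to\infty$, uniformly in $N$, $\sigma$ and $f$. The constant in $O_r(\cdot)$ depends only on $R,\Lambda,\beta_1,\dots,\beta_{r-1}$. In particular it is fixed before $M_r$ is chosen.

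\subsubsection*{Frames and keys}
The \emph{cells} of level $0$ are the districts. For $1\leq r\leq m$, split each cell of level $r-1$ into $M_r$ possibly empty cells of level $r$, placing its elements independently and uniformly. The cells of level $m+1$ are the singletons. Give each cell of level $r\in[1,m]$ a uniform residue modulo $g_r$. Give each cell $C$ of level at least $2$ an infinite matrix $A_C$ of fair bits. These independent choices form the \emph{architecture}. Its law is invariant under permutations of $X$ that preserve every district.

For $S\subseteq X$ and a cell $C$ of level $r\in[1,m]$, let $d_C(S)$ be the integer which has the residue of $C$ and satisfies
\[g_r\leq d_C(S)-|S\cap C|<2g_r.\]
Put $d_C(S)=1$ at level $m+1$. The list of all the $d_C(S)$ is the \emph{frame} of $S$.

A frame $(d_C)$ attaches vectors to the elements as follows. Put $v_{m+1}(x)=1\in\F_2$. If $x\in C'\subseteq C$, where $C'$ and $C$ have levels $r+1$ and $r$, then $v_r(x)\in\F_2^{d_C}$ is the image of $v_{r+1}(x)$ under the top left $d_C\times d_{C'}$ corner of $A_{C'}$. We regard $v_r(x)$ as lying in the direct sum of the spaces of all cells of level $r$.

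The set $S$ is \emph{$r$-free} if, in its own frame, the vectors $v_r(x)$ for $x\in S$ are linearly independent. The \emph{key} $\lambda_r(S)$ records the frame of $S$ and, for each cell $C$ of level $r$, the size of $S\cap C$ and the span of $v_r(S\cap C)$. Two facts follow directly from the definitions.
\begin{enumerate}
\item[(K1)] If $r\leq\ell$, then $\lambda_\ell(S)$ determines $\lambda_r(S)$, and hence whether $S$ is $r$-free.
\item[(K2)] We have $\lambda_\ell(S)=\lambda_\ell(S')$ if and only if $\lambda_\ell(S\cap C)=\lambda_\ell(S'\cap C)$ for every cell $C$ of level $\ell$.
\end{enumerate}
Write $T\prec_rP$ if $T\subset P$, the two sets have the same frame, and $P$ is $r$-free.

\subsubsection*{The rounds}
Start with $f_0=f$. In round $r$, for $1\leq r\leq m$, we are given weights $f_{r-1}$ and proceed as follows. Where possible we omit the index $r$. Define the \emph{class} of $T$ and the \emph{outcome} of $P$ by
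\[\kappa(T)=(\lambda_r(T),\sigma^{2r-2}(T)),\qquad\omega(P)=(\lambda_r(P),\sigma^{2r-1}(P)).\]
Each $P$ carries two measures on the set of classes:
\[\nu_P(\kappa)=\frac1J\sum_{T\prec P,\ \kappa(T)=\kappa}f_{r-1}(T),\qquad\mu_P=\frac{\nu_P}{\max(1,\|\nu_P\|)}.\]
Given $T$, let $P'$ be a uniformly random $s$-set containing it. Let $q_T(\omega)$ and $q_T(\lambda)$ be the probabilities that $P'$ has outcome $\omega$ and key $\lambda$, respectively. For an outcome $\omega$ whose key is $\lambda$, put
\begin{gather*}
\rho_T(\omega,\kappa)=\E_{P'}\big(\one[T\prec P',\ \omega(P')=\omega]\,\mu_{P'}(\kappa)\big),\\
z_T(\omega)=\max\{q_T(\omega),\ \beta q_T(\lambda),\ \beta_r\}.
\end{gather*}
Call $\omega$ \emph{popular} for $T$ if $z_T(\omega)=q_T(\omega)$. Finally define
\[\theta_T(\kappa)=\eps\max_\omega\frac{\rho_T(\omega,\kappa)}{z_T(\omega)}.\]
Since $\|\rho_T\|\leq1$, we have $\|\theta_T\|\leq1/\beta_r$.

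Now give every class $\kappa$ a fresh independent exponential \emph{clock} $u_\kappa$ of mean $1$. Add $T$ to $\EE$ if $u_{\kappa(T)}\leq\eps f_{r-1}(T)/J$. Update the weights by
\begin{equation}\label{update}
f_r(T)=e^{-\eps}f_{r-1}(T)\psi(T),\qquad\psi(T)=\prod_\kappa e^{\theta_T(\kappa)}\one[u_\kappa>\theta_T(\kappa)].
\end{equation}
Given the past, the factors of $\psi(T)$ are independent and have mean $1$. Also $f_r\leq\Lambda_r$.

\begin{lemma}\label{popular}
Let $Y\subseteq P$ be $\alpha$-tame and put $T=P\sm Y$. With probability at least $1-\eps\delta/(6\Lambda)$, for every $r$ we have $T\prec_rP$ and the outcome of $P$ in round $r$ is popular for $T$.
\end{lemma}
\begin{proof}
The frames of $T$ and $P$ differ with probability at most $\sum_rR/g_r$. Every set is $(m+1)$-free. Given that $P$ is $(r+1)$-free, the vectors $v_r(x)$ for $x\in P$ are independent and uniform in the spaces of their cells. So $P$ then fails to be $r$-free with probability at most $MM_1\cdots M_r2^{-g_r}$. By the choice of the $g_r$, these probabilities add up to at most $\eps\delta/(12\Lambda)$.

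Fix $r$. Let $\Sigma$ consist of the sets $Y'\subseteq X\sm T$ which have one element in each district of $Y$ and satisfy $\sigma^{2r-1}(T\cup Y')=\sigma^{2r-1}(P)$. It is a product of $R$ sets, and $|\Sigma|\geq(\alpha N)^R$ by tameness. Call $Y'\in\Sigma$ bad if $T\prec T\cup Y'$ but $\omega(T\cup Y')$ is not popular for $T$. Permuting within the factors of $\Sigma$ shows that all $Y'\in\Sigma$ are bad with the same probability.

Now fix the architecture. The members of $\Sigma$ with a given key make up one outcome. Hence at most $\beta N^R$ of them have $q_T(\omega)<\beta q_T(\lambda)$. If $T\prec T\cup Y'$, the key of $T\cup Y'$ is determined by the cell of each new element together with its vector modulo the span of $T$. This leaves at most $b_r$ keys. So at most $b_r\beta_r(MN)^R=\beta N^R$ bad sets have $q_T(\omega)<\beta_r$. Therefore $Y$ is bad with probability at most $2\beta/\alpha^R$. Summing over $r$ gives a further $\eps\delta/(12\Lambda)$.
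\end{proof}

For $G\subseteq S$ and a level $\ell$, let $S^G$ be uniformly random among the sets which contain $S\sm G$ and have key $\lambda_\ell(S)$. Given the architecture, it is independent of the clocks. The next lemma says that this operation hardly changes the weights from earlier rounds, so long as the state is preserved.

\begin{lemma}\label{stable}
Let $1\leq r\leq\ell\leq m$. Fix $P$, let $G$ be a uniformly random $R$-subset of $P$, and form $P^G$ at level $\ell$. With $\mu$ as in round $r$, put
\[\Delta(P,P^G)=\frac1J\sum_{Y\subseteq P\sm G}\big|f_{r-1}(P\sm Y)-f_{r-1}(P^G\sm Y)\big|\;\one\big[\sigma^{2r-2}(P\sm Y)=\sigma^{2r-2}(P^G\sm Y)\big].\]
Then, with expectations over all the randomness,
\begin{gather}
\E\,\Delta(P,P^G)=O_r(1/M_\ell),\label{st1}\\
\E\big(\|\mu_P-\mu_{P^G}\|\,\one[\sigma^{2r-1}(P)=\sigma^{2r-1}(P^G)]\big)=O_r(1/M_\ell).\label{st2}
\end{gather}
\end{lemma}
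\begin{proof}
Say that $Y$ is \emph{clear} of $G$ if no cell of level $\ell$ meets both. For fixed disjoint sets this fails with probability at most $R^2/M_\ell$. The set $S^G$ differs from $S$ only in the cells meeting $G$. So if $Y$ is clear of $G$, then (K2) shows that $S^G\triangle Y$ has the law of $(S\triangle Y)^G$. By (K1), it has the same key as $S\triangle Y$ at every level up to $\ell$.

We prove the lemma by induction on $r$, together with the following bound for every fixed $T$ and a uniformly random $G\subseteq T$:
\begin{equation}\label{st3}
\E\big(|f_{r-1}(T)-f_{r-1}(T^G)|\,\one[\sigma^{2r-2}(T)=\sigma^{2r-2}(T^G)]\big)=O_r(1/M_\ell).
\end{equation}
For $r=1$ the left side is zero. Assume \eqref{st3} for some $r$. Apply it with $T=P\sm Y$ to the clear terms of $\Delta$, and bound the other terms by $\Lambda_{r-1}$. This gives \eqref{st1}.

Suppose next that $\sigma^{2r-1}(P)=\sigma^{2r-1}(P^G)$. For clear $Y$, the sets $P\sm Y$ and $P^G\sm Y$ have the same class, by Definition \ref{states}. Moreover $P\sm Y\prec P$ if and only if $P^G\sm Y\prec P^G$. The two sets $P$ and $P^G$ have the same proportion $y$ of $R$-subsets that are not clear, and $\E y\leq R^2/M_\ell+R^2/s$. Hence
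\[\|\mu_P-\mu_{P^G}\|\leq2\|\nu_P-\nu_{P^G}\|\leq2\Delta(P,P^G)+4\Lambda_{r-1}y,\]
which gives \eqref{st2} because $s\geq M_\ell$.

It remains to deduce \eqref{st3} for $r+1$. Write $T'=T^G$ and suppose $\sigma^{2r}(T)=\sigma^{2r}(T')$. Let $y'$ be the proportion of sets $Y\subseteq X\sm T$ that are not clear. It is the same for $T'$, and $\E y'\leq R^2/M_\ell$. For clear $Y$, the sets $T\cup Y$ and $T'\cup Y$ have the same outcome, and $T\prec T\cup Y$ if and only if $T'\prec T'\cup Y$. It follows that $|z_T(\omega)-z_{T'}(\omega)|\leq y'$ for all $\omega$, and that
\[\|\rho_T-\rho_{T'}\|\leq2y'+\E_Y\big(\one[Y\text{ clear}]\,\|\mu_{T\cup Y}-\mu_{T'\cup Y}\|\big).\]
On the event in question the right side contributes $O_r(1/M_\ell)$ in expectation. This follows from \eqref{st2} for $P=T\cup Y$, since at least half of the $R$-subsets of $P$ lie in $T$. Next,
\[\|\theta_T-\theta_{T'}\|\leq\|\rho_T-\rho_{T'}\|/\beta_r+y'/\beta_r^2.\]
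Averaging over the clocks of round $r$ gives $\E\min(\psi(T),\psi(T'))\geq e^{-\|\theta_T-\theta_{T'}\|}$, and hence $\E|\psi(T)-\psi(T')|\leq2\|\theta_T-\theta_{T'}\|$. Finally,
\[|f_r(T)-f_r(T')|\leq e^{1/\beta_r}|f_{r-1}(T)-f_{r-1}(T')|+\Lambda_{r-1}|\psi(T)-\psi(T')|.\]
These estimates give the bound $O_{r+1}(1/M_\ell)$, as required.
\end{proof}

The \emph{own classes} of $P$ in round $r$ form the set $\OO=\{\kappa(T):T\prec P\}$. Different sets $T\prec P$ have different spans, and so different classes.

\begin{lemma}\label{overlap}
Fix everything before the clocks of round $r$.
\begin{enumerate}
\item[(i)] Let $T_i=P\sm Y_i\prec P$ for $i=1,2$. The sum $\sum_{\kappa\notin\OO}\min(\theta_{T_1}(\kappa),\theta_{T_2}(\kappa))$ is at most $1/\beta+o(1)$ if $Y_1\cap Y_2=\emptyset$. It is $o(1)$ if no district meets both $Y_1$ and $Y_2$.
\item[(ii)] Let $T=P\sm Y\prec P$, and form $P^Y$ at level $r$. Averaging over $P^Y$ only,
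\[\sum_{\kappa\in\OO}\max\{0,\theta_T(\kappa)-\eps\nu_P(\kappa)\}\leq\beta^{-1}\E\,\Delta(P,P^Y)+o(1).\]
\end{enumerate}
\end{lemma}
\begin{proof}
The measure $\rho_T$ is a sum of contributions from pairs $(P',Y')$ with $T\prec P'$ and $P'\sm Y'\prec P'$. Such a pair contributes to the class $\kappa(P'\sm Y')$. Suppose that for each $P'$ we discard the sets $Y'$ meeting some prescribed $2R$ elements. This removes mass at most $2R^2\Lambda_{r-1}/s$, so it changes $\theta_T$ by $o(1)$ in norm. All sets in the remaining contributions have the frame of $P$.

(i) Discard the contributions with $Y'\not\subseteq T_1\cap T_2$. Suppose that a class $\kappa$, with span $F$, still receives contributions from $(P_1,Y_1')$ for $T_1$ and from $(P_2,Y_2')$ for $T_2$. Since $P_i$ is $r$-free, $Y_i'$ is the set of elements of $T_1\cap T_2$ whose vectors lie outside $F$. So $Y_1'=Y_2'$; call this set $Y'$. Then $F$ contains the vectors of $(T_1\cup T_2)\sm Y'=P\sm Y'$, and by dimension it is their span. Adding back $Y'$ shows that $\lambda_r(P_i)=\lambda_r(P)$. The outcomes with this key contribute at most $\sum_\omega q_{T_1}(\omega)/(\beta q_{T_1}(\lambda_r(P)))=1/\beta$ to $\|\theta_{T_1}\|$. This proves the first claim.

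Equality of keys also shows that $P_i$ differs from $P$ only in the districts of $Y_i$. If no district meets both $Y_1$ and $Y_2$, then on each district $P\sm Y'$ agrees with $P_1\sm Y'$ or with $P_2\sm Y'$. By (K2) it has class $\kappa$, so $\kappa\in\OO$. This proves the second claim.

(ii) Discard the contributions with $Y'\not\subseteq T$. Suppose $(P',Y')$ contributes to the own class $\kappa=\kappa(P\sm Y'')$. The vectors of $Y'$ lie outside the span of $P\sm Y''$, so $Y'=Y''$. As before, $\lambda_r(P')=\lambda_r(P)$. Thus $P'$ is a possible value of $P^Y$, and $\sigma^{2r-2}(P'\sm Y')=\sigma^{2r-2}(P\sm Y')$. Moreover
\[\mu_{P'}(\kappa)\leq\nu_P(\kappa)+|f_{r-1}(P'\sm Y')-f_{r-1}(P\sm Y')|/J.\]
Insert this into the definition of $\theta_T(\kappa)$. Use $z_T(\omega)\geq q_T(\omega)$ for the first term and $z_T(\omega)\geq\beta q_T(\lambda_r(P))$ for the second, and sum over $Y'$.
\end{proof}

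\begin{proof}[Proof of Proposition \ref{rounding}]
By \eqref{update}, $\E f_r(T)=e^{-\eps r}f(T)$. Hence
\[\Pr[T\in\EE]\leq\frac{\eps}{1-e^{-\eps}}\cdot\frac{f(T)}J\leq(1+\eps)\frac{f(T)}J,\]
which is (a).

For (b), fix $P$ satisfying \eqref{served}. Let $\G$ be the set of $\alpha$-tame $Y\subseteq P$ for which the conclusion of Lemma \ref{popular} holds. It depends only on the architecture. For $Y\in\G$, factorise $\psi(P\sm Y)$ in round $r$ as $U_r(Y)V_r(Y)$, where $V_r(Y)$ is the product over the own classes of $P$. Put
\[\tilde f_r(Y)=f(P\sm Y)U_1(Y)\cdots U_r(Y),\qquad S_r=\frac1J\sum_{Y\in\G}\tilde f_r(Y).\]
Say that $P$ is \emph{hit} in round $r$ if $u_\kappa\leq\eps\nu_P(\kappa)$ for some own class $\kappa$. In that case $P$ contains a member of $\EE$. Put $x_r=1-\min(1,\|\nu_P\|)$, with $\nu_P$ as in round $r$. We exclude three bad events.

First, Lemma \ref{popular} and Markov's inequality show that $S_0\geq1-2\delta$, except with probability $\eps/6$.

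Secondly, condition on the architecture. Each $U_r(Y)$ has mean $1$ given the earlier rounds. The corresponding mean of $U_r(Y_1)U_r(Y_2)$ is the exponential of the sum in Lemma \ref{overlap}(i). By tameness, at most $2R^2J^2/M$ pairs from $\G$ meet a common district, and only $o(J^2)$ pairs intersect. So $S_r$ has mean $S_0$ and variance at most $2\Lambda^2R^2e^{m/\beta}/M+o(1)$. By the choice of $M_0$, we have $S_r\geq S_0-\delta$ for all $r$, except with probability $\eps/6$.

Thirdly, call $Y\in\G$ \emph{spoilt} in round $r$ if $P$ is not hit in that round and yet
\[V_r(Y)<\exp\big(\eps(1-x_r)-\delta\big).\]
Put $T=P\sm Y$. Let $\bar\mu$ be the mean of $\mu_{P'}$ over the sets $P'\supset T$ with $\omega(P')=\omega(P)$. Since this outcome is popular, $\theta_T\geq\eps\bar\mu$. For the same reason, averaging over $P^Y$ at level $r$,
\[\|\bar\mu-\mu_P\|\leq\beta^{-1}\E\big(\|\mu_{P^Y}-\mu_P\|\,\one[\sigma^{2r-1}(P^Y)=\sigma^{2r-1}(P)]\big).\]
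Now $\mu_P$ has mass $1-x_r$, all of it on $\OO$. So $Y$ can be spoilt only if $\|\bar\mu-\mu_P\|>\delta$, or if $\eps\nu_P(\kappa)<u_\kappa\leq\theta_T(\kappa)$ for some $\kappa\in\OO$. By Lemmas \ref{stable} and \ref{overlap}(ii), the expected number of sets spoilt in round $r$ is at most $J\big(O_r(1/(\beta\delta M_r))+o(1)\big)$.

Whether $Y$ is spoilt in round $r$ depends only on the past and on the clocks of the own classes. So for $r'\geq r$,
\[\E\big(\tilde f_{r'}(Y)\,\one[Y\text{ spoilt in round }r]\big)\leq\Lambda_{r-1}\Pr[Y\text{ spoilt in round }r].\]
We chose $M_r$ after $\Lambda_{r-1}$ and the implied constant. Hence, except with probability $\eps/6$, for every $r'$ the sets spoilt in the first $r'$ rounds contribute at most $\delta$ to $S_{r'}$.

Suppose that none of the bad events occurs and that $P$ is never hit. Summing $f_{r-1}(P\sm Y)$ over the $Y\in\G$ not spoilt before round $r$, we get
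\[1-x_r\geq(1-4\delta)\exp\Big(-m\delta-\eps\sum_{i<r}x_i\Big).\]
Thus $x_r\leq(m+4)\delta+\eps\sum_{i<r}x_i$, and induction gives $x_r\leq(m+4)\delta e^{\eps m}\leq1/2$ for every $r$. On the other hand, whenever $x_r\leq1/2$, the conditional probability that $P$ is not hit in round $r$ is $e^{-\eps\|\nu_P\|}\leq e^{-\eps/2}$. So $P$ escapes with total probability at most $\eps/2+e^{-\eps m/2}\leq\eps$.
\end{proof}

\begin{cor}\label{onesided}
Let $R\geq0$ and $\eps>0$. For all large $s$ and every finite set $X$, there is a random family of $(s-R)$-subsets of $X$ with the following properties. It contains each such subset with probability at most $(1+\eps)/\binom sR$, and each $s$-subset contains a member with probability at least $1-\eps$.
\end{cor}
\begin{proof}
The case $R=0$ is trivial. Otherwise apply Proposition \ref{rounding} with constant states, $f=1$, $\Lambda=1$, $\alpha=1/2$, $M\geq\max(M_0,2R^2/\delta)$ and $N\geq\max(|X|,2s)$. Embed $X$ in the union of the districts by a uniformly random injection. With probability $1-o(1)$, a given $s$-set has at most $2s/M$ elements in each district, and then it satisfies \eqref{served}. Rescale $\eps$.
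\end{proof}

\section{Proof of the main theorem}

\subsection{Spheres in the cube}

\begin{prop}\label{cube}
Let $R\geq1$ and $\eps>0$. For all large $n$ there is a random set $\W\subseteq\F_2^n$ with the following properties. It contains each word with probability at most $(1+\eps)/\binom nR$, and each word is at distance exactly $R$ from some member with probability at least $1-\eps$.
\end{prop}

The weights to be rounded come from an approximate inverse of $(1+z)^R$.

\begin{lemma}\label{poly}
For each $\delta'>0$ there is a real polynomial $\chi(z)=\sum_i\chi_iz^i$ with $\chi_0=1$ such that $(1+z)^R\chi(z)=1+\sum_{i\geq1}c_iz^i$ and $\sum_{i\geq1}c_i^2\leq\delta'$.
\end{lemma}
\begin{proof}
Consider square-summable real sequences indexed by $i\geq1$. Suppose one is orthogonal to the coefficient sequence of $z^i(1+z)^R$ for every $i\geq1$. Then it is $(-1)^i$ times a polynomial in $i$, so it is zero. Hence these coefficient sequences span a dense subspace, and we can use them to approximate $1-(1+z)^R$.
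\end{proof}

\begin{proof}[Proof of Proposition \ref{cube}]
It is enough to prove the statement with $O(\eps)$ in place of $\eps$, for small $\eps$. Take $m$ and $\delta$ from Proposition \ref{rounding}, and put $\delta_1=\eps\delta^2$. Choose $\tau_0\geq1$ with $e^{-\tau_0}\leq\delta_1$, and take $\chi$ from Lemma \ref{poly} with $\delta'=\delta_1/\tau_0$. Choose $0<\eta\leq\delta_1/(R\tau_0)$ so small that $\gamma=(1-\eta)/\eta$ satisfies $|\chi_i|\leq\gamma^i$ for all $i$. Define $\phi:\Z\to[-1,1]$ by $\phi(R+2i)=\chi_i\gamma^{-i}$ for $i\geq0$, and $\phi=0$ elsewhere. Put
\[a_0=\sum_h\gamma^h\phi(h)-1.\]

\emph{Step 1: a model calculation.} A \emph{step} is a random variable distributed as $R-2\,\mathrm{Bin}(R,\eta)$. For a step $S$, put $\phi^*(h)=\E\phi(h+S)$. Then $\phi^*(2i)=(1-\eta)^R\gamma^{-i}c_i$ for $i\geq0$, where $c_0=1$, and $\phi^*=0$ elsewhere. Since $\E\gamma^{-S}=1$, it follows that
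\[\sum_{h\neq0}\gamma^h\phi^*(h)=a_0+1-(1-\eta)^R,\qquad\sum_{h\neq0}\gamma^h\phi^*(h)^2\leq\delta_1/\tau_0.\]
Let $\tau$ be exponential with mean $1$. Given $\tau$, take a Poisson process on $\Z\sm\{0\}$ with intensity $\tau\gamma^h$. Give each of its points $h$ two independent steps $S_{h,1}$ and $S_{h,2}$, and for $e=1,2$ put
\[F_e=\one[\tau\leq\tau_0]\,e^{a_0\tau}\prod_h\big(1-\phi(h+S_{h,e})\big)\geq0.\]
For $\tau\leq\tau_0$, the product formula for Poisson processes gives
\begin{gather*}
\E(F_1\mid\tau)=e^{-\tau(1-(1-\eta)^R)}\geq e^{-\delta_1},\\
\E(F_1F_2\mid\tau)=\E(F_1\mid\tau)^2\exp\Big(\tau\sum_{h\neq0}\gamma^h\phi^*(h)^2\Big)\leq e^{\delta_1}.
\end{gather*}
Choose $\Lambda\geq1$ so that $\bar F_e=\min(\Lambda,F_e)$ has mean at least $1-3\delta_1$. Then
\begin{equation}\label{model}
\E(1-\bar F_1)(1-\bar F_2)\leq8\delta_1.
\end{equation}

\emph{Step 2: beacons.} Four parameters remain, to be chosen in this order: a large integer $W$, a small $\alpha>0$, a large $M\geq M_0$, and a large $N$. We may assume $n=MN$, because fewer than $M$ extra coordinates can be left free at the cost of a factor $1+o(1)$. Divide the coordinates into $M$ districts. Write $x_i$ for the restriction of a word $x$ to $X_i$, and put $d=\lfloor\eta N\rfloor$.

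For each $i$, form a code in $\F_2^{X_i}$ by including every word independently with probability $1/\binom Nd$. The \emph{height} of a codeword $w_i$ seen from $x_i$ is $h(x_i,w_i)=\dist(x_i,w_i)-d$. As $N\to\infty$, the number of codewords of height $h$ is asymptotically Poisson with mean $\gamma^h$. A codeword is \emph{visible} from $x_i$ if its height lies in $(W,2W]$. Adjoin to each code a symbol $*$, which is always visible and always has height $0$. Put
\[Z_i(x_i)=\sum_{w_i\text{ visible}}\gamma^{-h(x_i,w_i)}\geq1,\qquad Z(x)=\prod_iZ_i(x_i).\]

Given the codes, take a Poisson process of \emph{beacons} $\xi=(w,H,u)$. Here $w$ is a tuple with one entry from each extended code, $H\in\Z$ and $u>0$, and the intensity is $\gamma^{-H}du$. A beacon is visible from $x$ if all its entries are. Its \emph{height} and \emph{time} at $x$ are then
\[h_\xi(x)=\sum_ih(x_i,w_i)-H,\qquad\tau_\xi(x)=uZ(x).\]
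A change of variables shows the following, for any fixed word $x$ and any codes.
\begin{itemize}
\item[($\dagger$)] The heights and times of the beacons visible from $x$ form a Poisson process with intensity $\gamma^hd\tau$. Their entries are independent of these and of each other, and the $i$th entry equals a visible $w_i$ with probability $\gamma^{-h(x_i,w_i)}/Z_i(x_i)$.
\end{itemize}

Call a beacon \emph{proper} if at most $\eta^2M$ of its entries are $*$. For a proper beacon $\xi$ and a word $c$, put
\[f_\xi(c)=\min\Big\{\Lambda,\ e^{a_0\tau_\xi(c)}\prod_\zeta\big(1-\phi(h_\zeta(c))\big)\Big\}\]
if $\xi$ is visible from $c$ with height $-R$ and time at most $\tau_0$. The product is over all beacons $\zeta$ visible from $c$ with time less than that of $\xi$. In all other cases put $f_\xi(c)=0$.

\emph{Step 3: rounding.} Let $\bar w$ be the word obtained from the tuple of $\xi$ by replacing each $*$ with zeros. For $S\subseteq X_i$, let $\sigma_i^a(S)$ list the codewords of height at most $2W+aR$ seen from $\bar w_i\triangle S$, together with their heights. This is a state system of depth $m$. Given the beacons, $f_\xi(\bar w\triangle T)$ depends only on $\sigma^0(T)$, and it vanishes unless $|T|\geq(1-\eta^2)Md$.

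For each proper beacon $\xi$ and each $s\geq(1-\eta^2)Md$, apply Proposition \ref{rounding} to this function on the $(s-R)$-sets. Put $\bar w\triangle T$ in $\W$ for every $T$ selected. By ($\dagger$) and Mecke's formula,
\[\E\sum_\xi f_\xi(c)\leq\gamma^{-R}\int_0^{\tau_0}e^{a_0\tau}e^{-(a_0+1)\tau}\,d\tau\leq\gamma^{-R}.\]
Every $s$ that we use satisfies $\binom sR\geq(1-O(\eta))\eta^R\binom nR$. So each word lies in $\W$ with probability at most $(1+O(\eps))/\binom nR$.

\emph{Step 4: coverage.} Fix a word $x$. Let $\xi$ be the earliest beacon visible from $x$ with height $0$, let $\tau$ be its time, and put $P=x\triangle\bar w$. Choose independent uniform $R$-subsets $Y_1,Y_2$ of $P$, and put
\[F'_e=\one[Y_e\text{ is }\alpha\text{-tame}]\,f_\xi(x\triangle Y_e).\]
We claim that $(F_1',F_2')$ converges in distribution to $(\bar F_1,\bar F_2)$ when we let $N\to\infty$, then $M\to\infty$, then $\alpha\to0$, then $W\to\infty$. We call an event \emph{likely} if its probability tends to $1$ in this sense.

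For any fixed local word $x_i$, the mean of $Z_i(x_i)$ tends to $W+1$ as $N\to\infty$, and its variance is eventually at most $1$. So
\begin{equation}\label{typical}
Z_i(x_i)/W\to1\quad\text{in probability}.
\end{equation}
Call the heights $W+1$ and $2W$ \emph{extreme}. The codewords of extreme height contribute $2+o(1)$ to the mean of $Z_i(x_i)$. Hence the law of an entry in ($\dagger$) gives vanishing mass to $*$ and to the extreme heights, and its largest atom is at most $1/Z_i(x_i)\to0$.

In particular the proportion of stars in $\xi$ tends to $0$, so $\xi$ is likely to be proper. Where $\xi$ has no star, $P$ has between $d$ and $d+2W$ elements in the district. So, outside an unlikely event, we may generate $Y_1$ and $Y_2$ as follows. Choose $2R$ distinct districts at random, independently of everything else. In each of them, where we may assume that $\xi$ has no star, choose a uniform element $y\in P\cap X_i$.

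Given the codes, $y$ takes each value with probability at most $1/d\leq2/(\eta N)$. So an event concerning the $i$th code and $y$ is unlikely whenever it is unlikely for an independent uniform coordinate $y$. In particular, \eqref{typical} and the bound on extreme heights also hold at $x_i\triangle\{y\}$. It follows that $Z(x\triangle Y_e)/Z(x)\to1$ in probability.

Three sorts of beacon need to be considered.
\begin{enumerate}
\item The beacon $\xi$ itself is likely to have no entry of extreme height in the chosen districts. It is then visible from $x\triangle Y_e$ with height $-R$, and its time there converges to $\tau$.

\item Among the earlier beacons visible from $x$, only those of height in $[0,2R+2\deg\chi]$ can affect $f_\xi(x\triangle Y_e)$. By ($\dagger$), $\tau$ and their heights have exactly the law used in Step 1, and their number is tight. So it is likely that, in every chosen district, their entries and that of $\xi$ are distinct codewords of non-extreme height. Given this and the heights, these codewords are distinct uniformly random words at the prescribed distances from $x_i$. Hence, in the limit, each of the earlier beacons differs from $x$ at $y$ independently with probability $\eta$. Flipping $y$ lowers its height by $1$ if so, and raises it by $1$ otherwise. Thus these beacons stay visible and make independent steps.

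\item A beacon visible from $x\triangle Y_e$ but not from $x$ has an entry of extreme height, seen from $x\triangle Y_e$, in a chosen district. Given the codes, such beacons are independent of those visible from $x$. By ($\dagger$), it is unlikely that one of them has time at most $\tau_0$ and height in the support of $\phi$.
\end{enumerate}

It remains to check tameness. In the chosen districts, $|P\cap X_i|\leq2|P|/M$ holds when $\xi$ is proper and $N$ is large. Fix a local word $c_i$, and group the coordinates $y\in X_i$ according to the list of codewords of height at most $2W+2mR$ seen from $c_i\triangle\{y\}$, with their heights. There are at most $2^{\iota}$ groups, where $\iota$ counts the codewords of height at most $2W+2mR+1$ seen from $c_i$. For fixed $W$, the variable $\iota$ is tight as $N\to\infty$. So a uniform $y$ is likely to lie in a group of size at least $\alpha N+1$.

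The law of the code is invariant under translation. So the same is true when $x_i$ is fixed and $c_i=x_i\triangle\{y\}$, and hence it is true for our element $y\in P$. If $y'\neq y$ lies in the same group, then $x_i\triangle\{y,y'\}$ and $x_i$ are equally far from $w_i$, so $y'\notin P$. Thus $y$ is likely to be $\alpha$-tame, and the claim follows.

Let $\bar f$ be the mean of $F_1'$ given the codes and the beacons. It is the left side of \eqref{served} for $\xi$ and $P$. As $0\leq F'_e\leq\Lambda$, the claim and \eqref{model} allow us to choose $W$, $\alpha$ and $M$ so that, for all large $N$,
\[\E(1-\bar f)^2=\E(1-F_1')(1-F_2')\leq9\delta_1=9\eps\delta^2.\]
So \eqref{served} holds with probability at least $1-9\eps$. By Proposition \ref{rounding}(b), $x$ is at distance $R$ from a member of $\W$ with probability at least $1-10\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{codes}]
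The lower bound is the sphere covering bound. For the upper bound, fix a small $\zeta>0$ and write $n=n'+n''$ with $n''=\lfloor\zeta n\rfloor$. A direct sum of $R$ Hamming codes, with the spare coordinates left free, gives a code $\W''\subseteq\F_2^{n''}$ of covering radius at most $R$ and size at most $(2R/n'')^R2^{n''}$. Take $\W\subseteq\F_2^{n'}$ from Proposition \ref{cube}, and let $\mathcal U$ be the set of words at distance more than $R$ from it. Then
\[(\W\times\F_2^{n''})\cup(\mathcal U\times\W'')\]
has covering radius at most $R$. Its expected size is at most
\[\big((1+\eps)(1-\zeta)^{-R}+\eps(2R/\zeta)^R+o(1)\big)\,2^n\Big/\binom nR.\]
Let $\eps\to0$ and then $\zeta\to0$.
\end{proof}

\subsection{From spheres to tickets}

\begin{proof}[Proof of the main theorem]
By \eqref{odds} and Lemmas \ref{finish} and \ref{sparse}, it suffices to construct a $(1+O(\eps),O(\eps))$-scheme when $\alpha n\leq t\leq(1-\alpha)n$ and $n$ is large. Choose $j_0$ so that Corollary \ref{onesided} applies to both $R$ and $K$ for all $s\geq j_0$. Then fix $j$ so large that, for all large $n$ and every draw $D$, a uniformly random $j$-subset of $X$ has at least $j_0$ elements in each of $D$ and $X\sm D$ with probability at least $1-\eps$. Take $\W$ from Proposition \ref{cube} with radius $j$.

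Let $w\in\W$. The draws at distance $j$ from $w$, if there are any, all have the same values of $a=|D\sm w|$ and $b=|w\sm D|$, since $a+b=j$ and $a-b=p-|w|$. If $a,b\geq j_0$, use Corollary \ref{onesided} to choose independently a family $\EE_w^+$ of $(a-R)$-subsets of $X\sm w$ and a family $\EE^-_w$ of $(b-K)$-subsets of $w$. Buy all the sets
\[(w\sm T^-)\cup T^+,\qquad T^+\in\EE_w^+,\quad T^-\in\EE^-_w.\]
These have size $p-R+K=k$.

A draw $D$ is at distance $j$ from some $w\in\W$ with probability at least $1-\eps$. The expected number of such $w$ with $\min(a,b)<j_0$ is at most $(1+\eps)\eps$. Given a suitable $w$, with probability at least $1-2\eps$ there are $T^+\in\EE_w^+$ inside $D\sm w$ and $T^-\in\EE^-_w$ inside $w\sm D$. The corresponding ticket serves $D$.

Finally, sum over the possible words $w$. A given ticket is bought with probability at most
\[\sum_{\substack{a+b=j\\ a,b\geq j_0}}\binom k{a-R}\binom{n-k}{b-K}\frac{(1+\eps)^3}{\binom nj\binom aR\binom bK}\leq\frac{(1+\eps)^3+o(1)}{Q}\sum_{a+b=j}\frac{\binom pa\binom{n-p}b}{\binom nj}.\]
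The last sum equals $1$, which completes the proof.
\end{proof}

\section{Conclusion}

We have shown that the counting bound for lottery designs is asymptotically exact when $k-t$ and $p-t$ are fixed and both $t$ and $n-t$ grow. We have shown the same for binary covering codes of fixed radius. In both cases the construction selects bundles with a common span rather than individual sets, and arranges that the effect of earlier choices is nearly constant on each bundle.

Several questions are left open. We do not know how fast $k-t$ may grow with $t$ before $\pi L$ ceases to tend to $1$, or whether it ever does. Our codes are neither explicit nor linear, so the corresponding problem for linear codes is untouched. It would also be of interest to obtain a reasonable rate of convergence.

\end{document}
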